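\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{\textbf{Functional Autoregression Without Tuning:\\ Minimax Rates and the Exact Minimax Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao (2026) showed that the operator of a first-order functional autoregression can be estimated by Tikhonov regularization at the Hilbert--Schmidt rate $n^{-\beta/(2\beta+2)}$, where $\beta$ is the exponent of a source condition. The bound requires $\beta$ to be known and stops improving at $n^{-1/4}$. We determine the best possible accuracy under the same assumptions. With covariance eigenvalues of order $k^{-a}$, the minimax rate is $n^{-\beta/\max(2\beta+1+1/a,\,2)}$, which is strictly faster for all $\beta>0$ and $a>1$. When $2\beta+1/a>1$ we also find the exact minimax constant in probability, whose least favourable spectrum has an eigenvalue of diverging multiplicity. In the remaining cases we prove that no such constant exists. The results extend to innovations with any $p>2$ moments. All rates and constants are attained by a single estimator that uses only the data. No eigenvalue gaps or kurtosis bounds are assumed.
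\end{abstract}

\section{Introduction}

\subsection{Functional time series and the FAR(1) operator}

A functional autoregression of order one, FAR(1), describes a sequence of curves in $\mathcal H=L^2([0,1])$ by
\begin{equation}\label{eq:far}
X_t=\Psi X_{t-1}+\eps_t,\qquad t\in\mathbb Z,
\end{equation}
with i.i.d.\ centered innovations $\eps_t$ (Bosq, 2000). The lag-zero and lag-one covariance operators are linked by $C_1=\Psi C_0$. Because $C_0$ is compact, recovering $\Psi$ from $X_1,\dots,X_n$ calls for regularization.

\subsection{The optimality and tuning problems}

Zhao (2026) studies $\wh\Psi_\alpha=\wh C_1(\wh C_0+\alpha I)^{-1}$. The assumptions are $\|\Psi\|_\op<1$, $\E\|\eps_t\|^4<\infty$, eigenvalues of $C_0$ between $c_1k^{-a}$ and $c_2k^{-a}$, and $\Psi=FC_0^\beta$ with $\|F\|_\HS\le\rho$. Theorem~1 of that paper gives, for a choice of $\alpha$ depending on $\beta$,
\begin{equation}\label{eq:zhao}
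\|\wh\Psi_\alpha-\Psi\|_\HS=O_P\bigl(n^{-(\beta\wedge1)/(2(\beta\wedge1)+2)}\bigr).
\end{equation}
This leaves open how accurately $\Psi$ can be estimated, and whether that accuracy can be reached without knowing $\beta$.

Three features prevent a direct appeal to regression theory. The innovations enter the later regressors, so one cannot condition on the design. Only the norm of $\eps_t$ has a moment bound, so a direction of small variance may never appear in the sample. Finally, the eigenvalues may cluster, so individual eigenfunctions need not be estimable.

\subsection{A data-driven continuous filter}

We choose a continuous monotone filter of the spectrum of $\wh C_0$ by minimizing a penalized estimate of the Hilbert--Schmidt loss. Assuming $p>2$ moments, we obtain three results.

First, the minimax rate is
\[
n^{-\beta/(2\beta+1+1/a)}+n^{-(\beta\wedge1)(1-2/p)} .
\]
For $p=4$ this improves \eqref{eq:zhao} by a power of $n$ for every $\beta$ and $a$. For example, with $a=2$ the exponent $1/4$ becomes $2/7$ at $\beta=1$ and $4/11$ at $\beta=2$, and it tends to $1/2$ as $\beta\to\infty$. For $\beta\le1$ the Tikhonov estimator attains the rate if $\alpha$ is taken smaller than in \eqref{eq:zhao}.

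Second, when the first term strictly dominates, we identify an explicit threshold $r_n$. An error of $(1+o(1))r_n$ is achievable uniformly, whereas every estimator exceeds $(1-o(1))r_n$ with worst-case probability tending to one. In all other cases there is no threshold of this kind.

Third, our estimator attains the rate in every case, with no logarithmic loss, and attains the threshold whenever one exists. It uses none of $\beta,\rho,a,c_1,c_2,p$, the noise level or a bound on $\|\Psi\|_\op$.

\subsection{Related literature}

For FAR(1), Caponera and Panaretos (2022) derive rates for a Tikhonov scheme from rates for the autocovariances. Mas and Roche (2026) give minimax bounds, up to constants, for the prediction error of the ridge estimator under moment conditions on the standardized principal component scores. Durastanti and Vidotto (2026) obtain Hilbert--Schmidt minimax rates for Gaussian isotropic autoregressions on the sphere, where the eigenbasis is known and the smoothness is prescribed. We know of no earlier exact constant or sharp adaptation result for Hilbert--Schmidt estimation of $\Psi$.

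For independent data, Mollenhauer et al.\ (2022) treat operator regression by spectral regularization. The exponent $\beta/(2\beta+1+1/a)$ is known for independent bounded regressors (Blanchard and M\"ucke, 2018; Meunier et al., 2024). Meister (2011) finds a sharp constant in functional linear regression, with an estimator that uses the smoothness and the radius.

Several ideas below are borrowed. The oracle filter and the Gaussian prior are those of Pinsker (1980). Sharp adaptation by risk estimation in sequence-space inverse problems was developed by Cavalier et al.\ (2002) and Cavalier and Tsybakov (2002), and our enlarged penalty is in the spirit of Cavalier and Golubev (2006). Lemma~\ref{lem:cov} adapts the argument of Rudelson (1999), and Proposition~\ref{prop:self} rests on the recursion of Lai and Wei (1982).

\subsection{Organization}

Section~\ref{sec:model} defines the estimators. Section~\ref{sec:theory} bounds the bias and the stochastic error, deduces the upper bounds (Theorems~\ref{thm:tik} and~\ref{thm:main}), and proves the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:disc} discusses what remains open.

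\section{Model and estimators}\label{sec:model}

\subsection{The FAR(1) model}

We observe $X_1,\dots,X_n$ from the stationary solution $X_t=\sum_{i\ge0}\Psi^i\eps_{t-i}$ of \eqref{eq:far}. With $(f\otimes g)h=\ip ghf$, let $C_0=\E[X_t\otimes X_t]$ and
\[
\wh C_0=\frac1n\sum_{t=1}^n(X_t-\bar X)\otimes(X_t-\bar X),\qquad
\wh C_1=\frac1{n-1}\sum_{t=1}^{n-1}(X_{t+1}-\bar X)\otimes(X_t-\bar X).
\]
We abbreviate $C=C_0$ and $\wh C=\wh C_0$, and write $C+\alpha$ for $C+\alpha I$. The eigenpairs of $C$ and $\wh C$, in decreasing order, are $(\lambda_k,\phi_k)$ and $(\wh\lambda_k,\wh\phi_k)$. Sums involving $1/\wh\lambda_k$ run over $\wh\lambda_k>0$.

\subsection{Continuous spectral filters}

For $n\ge3$ put
\[
\eta=1/\log n,\qquad \ell=\exp\sqrt{\log n},\qquad \alpha_j=n^{-1}\ell^2(1+\eta)^j,\quad j\ge0 .
\]
Let $J=O(\log^2n)$ be the first index with $\alpha_J\ge n$. Let $h_j$ be the continuous function that equals $0$ on $[0,\alpha_j]$, equals $1$ on $[\alpha_{j+1},\infty)$, and is linear in between. For a probability vector $\pi=(\pi_0,\dots,\pi_J)$ define
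\[
h_\pi=\sum_j\pi_jh_j,\qquad
\wh\Psi^\pi=\sum_kh_\pi(\wh\lambda_k)\,y_k\otimes\wh\phi_k,\qquad y_k=\wh C_1\wh\phi_k/\wh\lambda_k .
\]
The Tikhonov estimator has the same form, with filter $\lambda/(\lambda+\alpha)$.

\subsection{Selection of the filter}

Define the statistics
\begin{gather*}
\wh\sigma^2=\bigl(\tr\wh C-\|\wh C_1(\wh C+n^{-1/2})^{-1/2}\|_\HS^2\bigr)_+,\qquad
\wh\delta=\frac1n\max_{1\le t\le n}\|X_t-\bar X\|^2,\\
T_j=\frac1n\sum_k\frac{h_j(\wh\lambda_k)}{\wh\lambda_k},\qquad
\wh L(\alpha)=\sum_k\log(1+\wh\lambda_k/\alpha),\qquad
B(\alpha)=\frac{\wh L(\alpha)+\ell}{n\alpha}.
\end{gather*}
The function $B$ is decreasing, and $T_j\le2B(\alpha_j)$. The penalty is
\[
\pen_j=\wh\sigma^2\{T_j+\eta_jB(\alpha_j)\},\qquad
\eta_j=\begin{cases}\eta,&\alpha_j\ge\ell\,\wh\delta,\\ 3,&\alpha_j<\ell\,\wh\delta.\end{cases}
\]
Our estimator is $\wh\Psi=\wh\Psi^{\wh\pi}$, where $\wh\pi$ is a measurable minimizer, over the simplex, of the convex quadratic function
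\begin{equation}\label{eq:crit}
U(\pi)=\sum_k\{h_\pi(\wh\lambda_k)^2-2h_\pi(\wh\lambda_k)\}\|y_k\|^2+2\sum_j\pi_j\pen_j .
\end{equation}
The statistic $\wh\delta$ is the largest contribution of a single curve to $\wh C$. Well above that scale the penalty is close to the noise energy. Near and below it the penalty is conservative.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

Fix $\kappa\in(0,1)$, $p>2$, $a>1$, $0<c_1\le c_2$ and $M,\beta,\rho>0$.

\begin{assumption}[Stationarity and moments]\label{a1}
$\|\Psi\|_\op\le\kappa$, and the $\eps_t$ are i.i.d.\ and centered with $\E\|\eps_t\|^p\le M$.
\end{assumption}
\begin{assumption}[Covariance operator]\label{a2}
$C$ is injective and $c_1k^{-a}\le\lambda_k\le c_2k^{-a}$ for all $k\ge1$.
\end{assumption}
\begin{assumption}[Source condition]\label{a3}
$\Psi=FC^\beta$ with $\|F\|_\HS\le\rho$.
\end{assumption}

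Let $\mathcal P$ be the class of these processes. For $p=4$ these are the first three assumptions of Zhao (2026), with the bounds $\kappa$ and $M$ named. The fourth assumption there follows from the first and is not used here.

\paragraph{The threshold.} Put $s=1+1/a$, $\bar\sigma^2=c_2\sum_kk^{-a}$ and $g(u)=u^{-1}(1-u^{-\beta})_+^2$, with $g(0)=0$. The function $g$ is unimodal with maximum at $u_0=(1+2\beta)^{1/\beta}$. Its maximum over $[c_1x^{-a},c_2x^{-a}]$ is therefore attained at
\[
u(x)=\operatorname{median}\{c_1x^{-a},\,u_0,\,c_2x^{-a}\}.
\]
Define
\begin{equation}\label{eq:rn}
V=\int_0^\infty g(u(x))\,dx,\qquad
\alpha_\star=\Bigl(\frac{s\bar\sigma^2V}{2\beta\rho^2n}\Bigr)^{1/(2\beta+s)},\qquad
r_n^2=\rho^2\alpha_\star^{2\beta}+\frac{\bar\sigma^2V}{n\alpha_\star^s}
=\Bigl(1+\frac{2\beta}s\Bigr)\rho^2\alpha_\star^{2\beta}.
\end{equation}
Further let
\[
\delta_n=n^{-(1-2/p)},\qquad R_n=r_n+\delta_n^{\beta\wedge1}.
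\]
The first term of $R_n$ strictly dominates exactly when
\begin{equation}\label{eq:sharp}
\frac{\beta}{2\beta+s}<(\beta\wedge1)\Bigl(1-\frac2p\Bigr).
\end{equation}
In that case $\delta_n^{\beta\wedge1}/r_n$ and $\delta_n/\alpha_\star$ decay like powers of $n$. For $p=4$, condition \eqref{eq:sharp} reads $2\beta+1/a>1$.

\paragraph{Conventions.} Throughout, $n$ is large. Constants in $\lesssim$, and the small constant $c>0$, depend only on the parameters of $\mathcal P$ and may change from line to line. All probability statements, including $O_P$ and $o_P$, are uniform over $\mathcal P$. An event is \emph{likely} if its complement has probability $\lesssim\ell^{-c}$. We have $\ell=n^{o(1)}$, while $\ell^c$ outgrows every power of $\log n$. In particular, an intersection of $J+1$ likely events is likely.

Let $\mathcal F_t=\sigma(\eps_i:i\le t)$, $\Sigma=\E[\eps_t\otimes\eps_t]$ and $\sigma^2=\tr\Sigma$. The identity $C=\Psi C\Psi^*+\Sigma$ gives $(1-\kappa^2)c_1\le\sigma^2\le\bar\sigma^2$. Set
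\begin{gather*}
\wt C=\frac1n\sum_{t=1}^nX_t\otimes X_t,\qquad S=\wh C_1-\Psi\wh C,\qquad S_0=\frac1n\sum_{t=1}^n\eps_{t+1}\otimes X_t,\\
W=W_\alpha=(C+\alpha)^{-1/2},\qquad \Delta=\Delta_\alpha=W(\wh C-C)W .
\end{gather*}
By Minkowski's inequality, $\E\|X_t\|^p\lesssim1$, and an average of $n$ or $n-1$ consecutive $X_t$ has second moment $\lesssim1/n$. Expanding the definitions gives
\begin{equation}\label{eq:center}
\wh C=\wt C-\bar X\otimes\bar X,\qquad \E\|\bar X\|^2\lesssim1/n,\qquad \E\|S-S_0\|_\HS\lesssim1/n .
\end{equation}

\paragraph{Standard inequalities.} We use the following facts, in which $K$ is an absolute constant.
\begin{itemize}
\item[(I1)] For real martingale differences $\zeta_t$, $\E\max_m|\sum_{t\le m}\zeta_t|\le K\,\E(\sum\zeta_t^2)^{1/2}$ (Davis, 1970). The right side is at most $K(\sum\E|\zeta_t|^v)^{1/v}$ for $1\le v\le2$.
\item[(I2)] For $q\ge2$, fixed finite-rank operators $Y_t$ and independent random signs $\epsilon_t$, the Schatten norms satisfy
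\[
\E\Bigl\|\sum\epsilon_tY_t\Bigr\|_q\le K\sqrt q\,\Bigl(\bigl\|\textstyle\sum Y_tY_t^*\bigr\|_{q/2}^{1/2}+\bigl\|\sum Y_t^*Y_t\bigr\|_{q/2}^{1/2}\Bigr)
\]
(Lust-Piquard, 1986; Pisier, 1998).
\item[(I3)] If $0\preceq A\preceq A'$ and $0<v\le1$, then $A^v\preceq (A')^v$ (L\"owner--Heinz).
\item[(I4)] For compact self-adjoint $A,A'$, $\|f(A)-f(A')\|_\HS\le\Lip(f)\|A-A'\|_\HS$. This follows by taking matrix entries between the two eigenbases.
\item[(I5)] For a centered Gaussian vector $Z$ and fixed $x$, $\PP(\|Z-x\|\le r)\le\PP(\|Z\|\le r)$. The right side does not increase when the covariance is enlarged (Anderson, 1955).
\end{itemize}

\subsection{Regularization bias}

The source condition involves $C$, whereas the filters act on $\wh C$. We first compare the two operators.

\begin{lemma}[Sample covariance]\label{lem:cov}
Under Assumption~\ref{a1} the following hold.
\begin{itemize}
\item[(a)] $\E\|\wh C-C\|_\HS\lesssim\delta_n+n^{-1/2}$.
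\item[(b)] Let $\alpha>0$, $q\ge2$ and $\omega^q=n\,\E\{\|\eps_0\|^2/(n\alpha)\}^{1+q/2}<\infty$. Then, uniformly in $q$ and $\alpha$,
\[
\E\|\Delta_\alpha\|_\op\lesssim q^3\omega(1+\omega)+(n\alpha)^{-1}.
\]
\item[(c)] $\E\|\Delta_\alpha\|_\op\lesssim(\delta_n/\alpha)^{1/2}$ for $\alpha\ge\delta_n$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:center} we may work with $\wt C$. We have $\wt C-C=\sum_{i,j\ge0}D_{ij}$, where $D_{ij}$ is $n^{-1}\sum_t\Psi^i\eps_{t-i}\otimes\Psi^j\eps_{t-j}$ minus its mean. For $i=j$ the summands are independent. For $i\ne j$ they form two groups of independent terms, according to the parity of $\lfloor t/|i-j|\rfloor$. We symmetrize each group.

(a) Let $p_0=\min(p/2,2)$. For independent Hilbert-valued $Y_t$, symmetrization gives
\[
\E\Bigl\|\sum(Y_t-\E Y_t)\Bigr\|\le2\E\Bigl(\sum\|Y_t\|^2\Bigr)^{1/2}\le2\Bigl(\sum\E\|Y_t\|^{p_0}\Bigr)^{1/p_0}.
\]
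Hence $\E\|D_{ij}\|_\HS\lesssim\kappa^{i+j}n^{1/p_0-1}$. Sum over $i$ and $j$.

(b) Put $v_{ti}=n^{-1/2}W\Psi^i\eps_{t-i}$, $A_i=\sum_tv_{ti}\otimes v_{ti}$ and $x_i=\E\|A_i\|_\op<\infty$. For $Y_t=v_{ti}\otimes v_{tj}$ we have $\sum Y_tY_t^*=\sum\|v_{tj}\|^2v_{ti}\otimes v_{ti}$. For any unit vector $e$, H\"older's inequality gives
\[
\Bigl(\sum_t\|v_{tj}\|^2\ip{v_{ti}}e^2\Bigr)^{q/2}\le\|A_i\|_\op^{q/2-1}\sum_t\|v_{tj}\|^q\ip{v_{ti}}e^2 .
\]
Summing over an eigenbasis of $\sum Y_tY_t^*$ yields
\[
\Bigl\|\sum Y_tY_t^*\Bigr\|_{q/2}^{1/2}\le\|A_i\|_\op^{1/2-1/q}\Bigl(\sum_t\|v_{tj}\|^q\|v_{ti}\|^2\Bigr)^{1/q}.
\]
The last sum has mean at most $\kappa^{2(i+j)}\omega^q$. The same bounds hold with $i$ and $j$ exchanged. By (I2) and H\"older's inequality,
\begin{equation}\label{eq:Dij}
\E\|WD_{ij}W\|_\op\lesssim\sqrt q\,\omega\,\kappa^{2(i+j)/q}(1+x_i+x_j)^{1/2}.
\end{equation}
Since $\E A_i\preceq WCW\preceq I$, we have $x_i\le1+\E\|WD_{ii}W\|_\op$. Then \eqref{eq:Dij} with $j=i$ implies $(1+x_i)^{1/2}\lesssim1+\sqrt q\,\omega$. Insert this in \eqref{eq:Dij} and use $\sum_{i,j}\kappa^{2(i+j)/q}\lesssim q^2$.

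(c) For $p\le4$, part (a) gives the bound $\delta_n/\alpha$. For $p>4$, apply (b) with $q=p-2$, so that $\omega^{p-2}\le M(\delta_n/\alpha)^{p/2}$.
\end{proof}

\begin{proposition}[Empirical source condition]\label{prop:bias}
We can write $\Psi=\wh F\wh C^\beta+\wh D$ with $\|\wh F\|_\HS=O_P(1)$ and $\|\wh D\|_\HS=O_P(R_n)$. Under \eqref{eq:sharp} we can arrange $\|\wh F\|_\HS\le\rho+o_P(1)$ and $\|\wh D\|_\HS=o_P(r_n)$.
\end{proposition}

\begin{proof}
Suppose $\beta\le1/2$. For $\alpha>0$ set
\[
\wh F=FC^\beta(\wh C+\alpha)^{-\beta},\qquad \wh D=\wh F\{(\wh C+\alpha)^\beta-\wh C^\beta\}.
\]
If $C\preceq K(\wh C+\alpha)$, then (I3) with $v=2\beta$ gives $\|\wh F\|_\HS\le K^\beta\rho$, and so $\|\wh D\|_\HS\le K^\beta\rho\alpha^\beta$. For $K\ge2$, the event $\|\Delta_{K\delta_n/2}\|_\op\le1/2$ implies $C\preceq K(\wh C+\delta_n)$. By Lemma~\ref{lem:cov}(c) it has probability $1-O(K^{-1/2})$. This proves the first claim with $\alpha=\delta_n$. For the second, take $\alpha=\ell\delta_n=o(\alpha_\star)$ and $K=(1-\|\Delta_\alpha\|_\op)^{-1}=1+o_P(1)$.

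Suppose $\beta>1/2$, and set $\wh F=F$ and $\wh D=F(C^\beta-\wh C^\beta)$. For $\beta\le1$, (I3) gives $\|C^\beta-\wh C^\beta\|_\op\le\|C-\wh C\|_\op^\beta$. For $\beta>1$ use (I4) and $\wh\lambda_1=O_P(1)$. Since $\beta/(2\beta+s)<(\beta\wedge1)/2$, Lemma~\ref{lem:cov}(a) yields
\begin{equation}\label{eq:power}
\|C^\beta-\wh C^\beta\|_\op=O_P(\delta_n^{\beta\wedge1}+n^{-c}r_n).
\end{equation}
Both claims follow.
\end{proof}

\subsection{Stochastic error}

Write $y_k=\theta_k+z_k$, with signal $\theta_k=\Psi\wh\phi_k$ and noise $z_k=S\wh\phi_k/\wh\lambda_k$. Define
\[
Q_j=\sum_kh_j(\wh\lambda_k)\|z_k\|^2,\qquad \Gamma(f)=\sum_kf(\wh\lambda_k)\ip{\theta_k}{z_k}.
\]
Our first bound holds even at scales where $\wh C$ and $C$ are not comparable.

\begin{proposition}[Stochastic error bound]\label{prop:self}
For deterministic $\alpha\ge\alpha_0$ it is likely that
\begin{equation}\label{eq:self}
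\sum_{\wh\lambda_k\ge\alpha}\|z_k\|^2\le\frac2\alpha\|S(\wh C+\alpha)^{-1/2}\|_\HS^2\le\frac52\sigma^2B(\alpha).
\end{equation}
If also $\alpha\le\ell^{-a}$, then $\E B(\alpha)\lesssim1/(n\alpha^s)$.
\end{proposition}

\begin{proof}
The first inequality holds because $\lambda^{-2}\le2/\{\alpha(\lambda+\alpha)\}$ for $\lambda\ge\alpha$.

For the second we need a fact about martingales. Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, with $\E(\zeta_t|\mathcal F_t)=0$ and $\E(|\zeta_t|^v|\mathcal F_t)\lesssim w_t$, where $v\in(1,2]$ is fixed and $w_t\ge0$ is $\mathcal F_t$-measurable. Put $\bar w_t=\ell+w_1+\dots+w_t$. Since $\sum w_t/\bar w_t^v\le\int_\ell^\infty x^{-v}dx$, (I1) gives $\E\max_m|\sum_{t\le m}\zeta_t/\bar w_t|\lesssim\ell^{1/v-1}$. Summation by parts bounds $|\sum_{t\le n}\zeta_t|$ by $2\bar w_n$ times this maximum. So it is likely that
\begin{equation}\label{eq:mart}
\Bigl|\sum_{t\le n}\zeta_t\Bigr|\le\eta\Bigl(\ell+\sum_{t\le n}w_t\Bigr).
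\end{equation}

Let $x_t=X_t/\sqrt n$, $A_t=\alpha+\sum_{i=1}^tx_i\otimes x_i$ and $M_t=\sum_{i=1}^t\eps_{i+1}\otimes x_i$. Put
\[
\Lambda_t=\|M_tA_t^{-1/2}\|_\HS^2,\qquad l_t=\ip{A_t^{-1}x_t}{x_t}\in[0,1),\qquad b_t=M_{t-1}A_{t-1}^{-1}x_t .
\]
Both $l_t$ and $b_t$ are $\mathcal F_t$-measurable. The Sherman--Morrison formula gives
\[
\Lambda_t-\Lambda_{t-1}=l_t\|\eps_{t+1}\|^2+2(1-l_t)\ip{\eps_{t+1}}{b_t}-(1-l_t)\|b_t\|^2 .
\]
Apply \eqref{eq:mart} to $l_t(\|\eps_{t+1}\|^2-\sigma^2)$ with $v=p_0$ and $w_t=l_t$. Apply it again to the middle term with $v=2$ and $w_t=(1-l_t)\|b_t\|^2$. It is then likely that $\Lambda_n\le(\sigma^2+\eta)\sum l_t+2\eta\ell$. The rank-one determinant formula gives
\[
\sum l_t\le-\sum\log(1-l_t)=\log\det(I+\wt C/\alpha)\le\wh L(\alpha)+\|\bar X\|^2/\alpha .
\]
By \eqref{eq:center} and $n\alpha\ge\ell^2$, it is likely that $\|\bar X\|^2\le\eta\alpha$ and $n\|S-S_0\|_\HS^2\le\alpha$. Then $\wt C+\alpha\preceq(1+\eta)(\wh C+\alpha)$, and since $\Lambda_n=n\|S_0(\wt C+\alpha)^{-1/2}\|_\HS^2$,
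\[
\sqrt n\,\|S(\wh C+\alpha)^{-1/2}\|_\HS\le\{(1+\eta)\Lambda_n\}^{1/2}+1\le\{\tfrac54\sigma^2(\wh L(\alpha)+\ell)\}^{1/2}.
\]
This is \eqref{eq:self}. Finally, concavity gives $\wh L(\alpha)\le\sum_k\log(1+\ip{\wh C\phi_k}{\phi_k}/\alpha)$. As $\E\wh C\preceq C$, we get $\E\wh L(\alpha)\le\int_0^\infty\log(1+c_2x^{-a}/\alpha)\,dx\lesssim\alpha^{-1/a}$.
\end{proof}

The exact constant requires an asymptotic equality for $Q_j$. The next lemma replaces a random filter by a deterministic one. Continuity of the filter takes the place of eigenvalue gaps.

\begin{lemma}[Filter perturbation]\label{lem:filter}
Let $f(\lambda)=x^2\varphi(x)$, where $x=\alpha/(\lambda+\alpha)$ and $\varphi$ is Lipschitz on $[0,1]$. Put $|f|_\alpha=\sup|\varphi|+\Lip(\varphi)$ and
\[
G_f=\alpha^{-1}W^{-1}f(C)W^{-1},\qquad\wh G_f=\alpha^{-1}W^{-1}f(\wh C)W^{-1}.
\]
Then $\|G_f\|_\op\le|f|_\alpha$. If $\|\Delta\|_\op\le1/2$, then $\|\wh G_f-G_f\|_\op\lesssim|f|_\alpha\|\Delta\|_\op^{1/2}$.
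\end{lemma}

\begin{proof}
Let $A=\alpha W^2$ and $\wh A=\alpha(\wh C+\alpha)^{-1}=\alpha W(I+\Delta)^{-1}W$. Then $f(C)=A\varphi(A)A$ and $f(\wh C)=\wh A\varphi(\wh A)\wh A$. The first claim follows from $G_f=A\varphi(A)$.

The operators $\alpha^{-1/2}W^{-1}A$ and $\alpha^{-1/2}W^{-1}\wh A$ have norm at most $2$ and differ by at most $2\|\Delta\|_\op$. Also $\epsilon:=\|\wh A-A\|_\op\le2\|\Delta\|_\op$. It remains to compare $\varphi(\wh A)$ with $\varphi(A)$. Expand $\varphi(x)=\sum_{k\ge0}\varphi_k\cos(\pi kx)$, where $\sum k^2\varphi_k^2\lesssim\Lip(\varphi)^2$. Since $\|e^{it\wh A}-e^{itA}\|_\op\le\min(2,|t|\epsilon)$, the Cauchy--Schwarz inequality gives
\[
\|\varphi(\wh A)-\varphi(A)\|_\op\lesssim\Lip(\varphi)\Bigl\{\sum_{k\ge1}\min(k^{-2},\epsilon^2)\Bigr\}^{1/2}\lesssim\Lip(\varphi)\,\epsilon^{1/2}.\qedhere
\]
\end{proof}

\begin{proposition}[Noise energy]\label{prop:energy}
It is likely that $|Q_j-\sigma^2T_j|\le\eta^2B(\alpha_j)$ for all $j\le J$ with $\alpha_j\ge\ell\,\wh\delta$.
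\end{proposition}

\begin{proof}
It suffices to treat one $j$. Let $\alpha=\alpha_j\in[\ell^2/n,2n]$ and $m=\lceil\log^2n\rceil$.

\emph{Step 1: bounded innovations.} Suppose that Assumption~\ref{a1} holds and that $\|\eps_t\|^2\le36n\alpha/\ell$ almost surely. Without using Assumptions~\ref{a2} and~\ref{a3}, we show that it is likely that
\begin{equation}\label{eq:step1}
|Q_j-\sigma^2T_j|\lesssim\ell^{-c}B(\alpha).
\end{equation}
Put $N=\tr(WCW)$, $d=N+\ell$ and $Z_t=WX_t/\sqrt n$. Then $\|Z_t\|\lesssim1$ and $\sum\E\|Z_t\|^2=N$. Lemma~\ref{lem:cov}(b) with $q=\log n$ has $\omega\lesssim\ell^{-1/2}$, so $\E\|\Delta\|_\op\lesssim\ell^{-c}$. In the notation of that proof, $\|v_{ti}\|\lesssim\kappa^i$ and $\sum_t\E\|v_{ti}\|^2\le N$. Taking variances within the two independent groups gives $\E|\tr(WD_{ii'}W)|\lesssim\kappa^{\max(i,i')}N^{1/2}$, and hence
\begin{equation}\label{eq:trace}
\E|\tr(W\wt CW)-N|\lesssim N^{1/2}.
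\end{equation}

Let $\xi_0=\sqrt nS_0W=\sum_t\eps_{t+1}\otimes Z_t$. We claim that for deterministic self-adjoint $G$ with $\|G\|_\op\le1$,
\begin{equation}\label{eq:quad}
\E\bigl|\tr(\xi_0G\xi_0^*)-\sigma^2\tr(GW\wt CW)\bigr|\lesssim m\,d^{1/2+1/p}\lesssim\ell^{-c}d .
\end{equation}
The expression inside the absolute value equals
\[
\sum_t(\|\eps_{t+1}\|^2-\sigma^2)\ip{GZ_t}{Z_t}
+2\sum_{i\ge1}\sum_{t>i}\ip{\eps_{t-i+1}}{\eps_{t+1}}\ip{GZ_{t-i}}{Z_t}.
\]
Let $w_t=(\|\eps_{t+1}\|^2+\sigma^2)\|Z_t\|^2$. Independence of $\eps_{t+1}$ and $Z_t$ gives $\E\sum w_t\lesssim N$ and $\E\max w_t\le(\sum\E w_t^{p/2})^{2/p}\lesssim N^{2/p}$. The diagonal sum and the sum at each fixed lag $i$ are martingales whose square functions are at most $(\max w_t\sum w_t)^{1/2}$. By (I1), the diagonal and the lags $i\le m$ together contribute $O(mN^{1/2+1/p})$.

The lags $i>m$ add up to $2\sum_t\ip{\eps_{t+1}}{Y_tGZ_t}$, where $Y_t=\sum_{1\le i<t-m}\eps_{i+1}\otimes Z_i$ is $\mathcal F_{t-m}$-measurable and $\E\|Y_t\|_\HS^2\le\sigma^2N$. Write $X_t=X_t'+\Psi^mX_{t-m}$. The variable $X_t'$ is independent of $\mathcal F_{t-m}$ and has covariance $\preceq C$. The terms containing $X_t'$ are therefore orthogonal, with second moments $\lesssim N/n$. The terms containing $\Psi^mX_{t-m}$ have total $L^1$ norm $\lesssim n\kappa^mN^{1/2}$. Both parts contribute $O(N^{1/2})$, which proves \eqref{eq:quad}.

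Now let $\xi=\sqrt nSW$ and $f(\lambda)=\alpha^2h_j(\lambda)/\lambda^2$. Then $|f|_\alpha\lesssim\log n$ and
\[
n\alpha(Q_j-\sigma^2T_j)=\tr(\xi\wh G_f\xi^*)-\sigma^2\tr(\wh G_fW\wh CW).
\]
By \eqref{eq:center}, \eqref{eq:trace} and \eqref{eq:quad} with $G=I$, it is likely that
\[
\|\Delta\|_\op\le\ell^{-c},\quad \|\xi-\xi_0\|_\HS+\|W\bar X\|\le1,\quad\|\xi\|_\HS^2\lesssim d,\quad|\tr(W\wh CW)-N|\le d/2 .
\]
On this event, by Lemma~\ref{lem:filter}, replacing $(\wh G_f,\xi,\wh C)$ with $(G_f,\xi_0,\wt C)$ changes the difference of traces by $O(\ell^{-c}d)$. By \eqref{eq:quad} applied to $G_f/|f|_\alpha$, it is thus likely that $n\alpha|Q_j-\sigma^2T_j|\lesssim\ell^{-c}d$. On the same event $W^2\preceq\frac32(\wh C+\alpha)^{-1}$, so $\tr(W\wh CW)\le\frac32\wh L(\alpha)$ and $d\le3(\wh L(\alpha)+\ell)$. This proves \eqref{eq:step1}.

\emph{Step 2: general innovations.} Let $b=3(n\alpha/\ell)^{1/2}\ge3\ell^{1/2}$ and
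\[
\eps_t^\circ=\eps_t\mathbf 1\{\|\eps_t\|\le b\},\qquad X_t^\circ=\sum_{i\ge0}\Psi^i\eps^\circ_{t-i}.
\]
The process $X_t^\circ-\E X_t^\circ$ meets the conditions of Step~1 with the same $\Psi$ and with $2^pM$ in place of $M$. Its innovation variance is $\sigma^2+O(b^{2-p})$. The sample moments are invariant under shifts, and $T_j\le2B(\alpha)$. Hence it is likely that \eqref{eq:step1} holds, with the original $\sigma^2$, for the statistics computed from $X^\circ$.

It is also likely that $\|\bar X\|\le1$, that $\|\eps_t\|\le b$ for $-m<t\le1$, and that $\|X_{-m}-X_{-m}^\circ\|\le n$. Suppose that in addition $\alpha\ge\ell\,\wh\delta$. Then $\|X_t\|\le b/3+1\le b/2$ for $1\le t\le n$, so $\|\eps_t\|\le b$ for $2\le t\le n$. Consequently $\max_{1\le t\le n}\|X_t-X_t^\circ\|\le n\kappa^m$, which is smaller than every negative power of $n$.

By (I4) and $\operatorname{rank}\wh C\le n$, the quantities $Q_j$, $T_j$ and $B(\alpha)$ are Lipschitz functions of the sample on $\{\max_t\|X_t\|\le n^2\}$, with constants polynomial in $n$. Since $B(\alpha)\ge n^{-2}$, the bound \eqref{eq:step1} passes from $X^\circ$ to $X$. Finally, $\ell^{-c}=o(\eta^2)$.
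\end{proof}

\begin{lemma}[Calibration of the penalty]\label{lem:pen}
With probability tending to one, $|\wh\sigma^2-\sigma^2|\le\eta^2$, $Q_j\le\pen_j$ for all $j\le J$, and $\pen_j-Q_j\lesssim\eta B(\alpha_j)$ whenever $\alpha_j\ge\ell\,\wh\delta$.
\end{lemma}

\begin{proof}
The variables $\|X_{t+1}\|^2-\|\Psi X_t\|^2-\sigma^2$ are martingale differences bounded in $L^{p_0}$. By (I1) and \eqref{eq:center}, $\tr\wh C-\|\Psi\wh C^{1/2}\|_\HS^2=\sigma^2+O_P(n^{-c})$. With $\gamma=n^{-1/2}$,
\[
\|\wh C_1(\wh C+\gamma)^{-1/2}-\Psi\wh C^{1/2}\|_\HS\le\gamma^{-1/2}\|S\|_\HS+\gamma^{1/2}\|\Psi\|_\HS=O_P(n^{-1/4}),
\]
because $\E\|S_0\|_\HS^2=\sigma^2\tr C/n$. Thus $\wh\sigma^2=\sigma^2+O_P(n^{-c})$.

If $\eta_j=3$, then \eqref{eq:self} gives $Q_j\le3\wh\sigma^2B(\alpha_j)\le\pen_j$. If $\eta_j=\eta$, then Proposition~\ref{prop:energy} and $T_j\le2B(\alpha_j)$ give $\pen_j-Q_j=\{\eta\sigma^2+O(\eta^2)\}B(\alpha_j)$.
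\end{proof}

\begin{lemma}[Cross term]\label{lem:cross}
Assume \eqref{eq:sharp}. Let $\mathcal G$ be a deterministic set of at most $\log^3n$ functions $f$, each supported in $[\eta\alpha_\star/2,\,2\alpha_\star/\eta]$, with $|f|\le1$ and $\Lip(f)\lesssim1/(\eta\alpha_\star)$. Then $\max_{f\in\mathcal G}|\Gamma(f)|=o_P(r_n^2)$.
\end{lemma}

\begin{proof}
Take $\alpha=\alpha_\star$ and $\xi=\sqrt nSW$. Martingale orthogonality and \eqref{eq:center} give $\E\|\xi\|_\HS\lesssim\alpha^{-1/(2a)}$. They also give $\E|\ip\xi A_\HS|\lesssim\|A\|_\HS$ for deterministic $A$, since $WCW\preceq I$. Put $f_0(\lambda)=\alpha f(\lambda)/\lambda$ and $f_1(\lambda)=(\lambda/\alpha)^\beta f_0(\lambda)$. Both $|f_0|_\alpha$ and $|f_1|_\alpha$ are bounded by a power of $\log n$, and
\[
\Gamma(f)=n^{-1/2}\ip{\xi}{FC^\beta W\wh G_{f_0}}_\HS .
\]
We claim that, uniformly in $f$,
\begin{equation}\label{eq:lin}
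\|C^\beta W(\wh G_{f_0}-G_{f_0})\|_\op=O_P(n^{-c}\alpha^{\beta-1/2}).
\end{equation}
Lemma~\ref{lem:cov}(c) gives $\|\Delta\|_\op=O_P(n^{-c})$. For $\beta\le1/2$ the claim follows from Lemma~\ref{lem:filter} and $\|C^\beta W\|_\op\le\alpha^{\beta-1/2}$. For $\beta>1/2$ it follows from Lemma~\ref{lem:filter}, \eqref{eq:power} and the identity
\[
C^\beta W(\wh G_{f_0}-G_{f_0})=\alpha^\beta W(\wh G_{f_1}-G_{f_1})+(C^\beta-\wh C^\beta)W\wh G_{f_0}.
\]
Note that $n^{-1/2}\alpha^{\beta-1/2}\asymp r_n^2\alpha^{1/(2a)}$. By \eqref{eq:lin}, replacing $\wh G_{f_0}$ by $G_{f_0}$ changes $\Gamma(f)$ by $O_P(n^{-c}r_n^2)$, uniformly in $f$. What remains is $n^{-1/2}\ip\xi A_\HS$ with the deterministic operator $A=\alpha^\beta FWG_{f_1}$. Its mean absolute value is at most $n^{o(1)}r_n^2\alpha^{1/(2a)}$. Summing over $\mathcal G$ completes the proof.
\end{proof}

\subsection{Rate of convergence and exact constant}

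Let $\bar\alpha=\max(\alpha_\star,\delta_n)$. Then $\bar\alpha^\beta\lesssim R_n$ and $1/(n\bar\alpha^s)\lesssim R_n^2$.

\begin{theorem}[Tikhonov estimator]\label{thm:tik}
If $\beta\le1$ and $\alpha\asymp\bar\alpha$, then $\|\wh\Psi_\alpha-\Psi\|_\HS=O_P(R_n)$ uniformly over $\mathcal P$.
\end{theorem}

\begin{proof}
We have $\wh\Psi_\alpha-\Psi=S(\wh C+\alpha)^{-1}-\alpha\Psi(\wh C+\alpha)^{-1}$. The first term is $O_P((n\alpha^s)^{-1/2})$ by Proposition~\ref{prop:self}. The second has norm at most $\|\wh F\|_\HS\alpha^\beta+\|\wh D\|_\HS$, and Proposition~\ref{prop:bias} applies.
\end{proof}

\begin{theorem}[Sharp adaptation]\label{thm:main}
For every choice of the parameters of $\mathcal P$, the estimator $\wh\Psi$ defined by \eqref{eq:crit} satisfies
\[
\text{(a)}\qquad\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\PP\bigl(\|\wh\Psi-\Psi\|_\HS>KR_n\bigr)=0 .
\]
If \eqref{eq:sharp} holds, then for every $\epsilon>0$,
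\[
\text{(b)}\qquad\lim_{n\to\infty}\ \sup_{\mathcal P}\PP\bigl(\|\wh\Psi-\Psi\|_\HS^2>(1+\epsilon)r_n^2\bigr)=0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: basic inequalities.} Write $e_\pi=\|\wh\Psi^\pi-\Psi\|_\HS$, $\wh e=e_{\wh\pi}$ and $\wh h=h_{\wh\pi}$. Expanding the square gives
\[
e_\pi^2=\|\Psi\|_\HS^2+U(\pi)+2\Gamma(h_\pi)-2\sum_j\pi_j(\pen_j-Q_j).
\]
On the event of Lemma~\ref{lem:pen}, it follows that for every $\pi$,
\begin{equation}\label{eq:basic}
\wh e^{\,2}\le e_\pi^2+2\Gamma(\wh h-h_\pi)+2\sum_j\pi_j(\pen_j-Q_j).
\end{equation}
Let $m_k=\min(\|\theta_k\|,\|z_k\|)$, so that $|\ip{\theta_k}{z_k}|\le m_k(\|y_k\|+m_k)$. For a function $0\le w\le1$, let $m(w)^2$ be the sum of $m_k^2$ over those $k$ with $w(\wh\lambda_k)>0$. Since $|\wh h-h_\pi|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\Gamma(w\cdot(\wh h-h_\pi))|\le\|\wh\Psi-\wh\Psi^\pi\|_\HS\,m(w)+m(w)^2\le(\wh e+e_\pi)m(w)+m(w)^2 .
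\end{equation}
By Propositions~\ref{prop:bias} and~\ref{prop:self}, for deterministic $\alpha\in[\alpha_0,\ell^{-a}]$,
\begin{equation}\label{eq:split}
\|\Psi\,\mathbf 1_{[0,\alpha]}(\wh C)\|_\HS\le\|\wh F\|_\HS\alpha^\beta+\|\wh D\|_\HS,\qquad
\sum_{\wh\lambda_k\ge\alpha}\|z_k\|^2+B(\alpha)=O_P\Bigl(\frac1{n\alpha^s}\Bigr).
\end{equation}

\emph{Step 2: proof of (a).} Let $\pi$ be the point mass at the first $j$ with $\alpha_j\ge\bar\alpha$. Apply the first part of \eqref{eq:split} at $\alpha_{j+1}$ and the second at $\alpha_j$. This shows that $e_\pi^2$, $m(1)^2$ and $\pen_j\le5\wh\sigma^2B(\alpha_j)$ are all $O_P(R_n^2)$. Then \eqref{eq:basic} and \eqref{eq:cs} give $\wh e^{\,2}\le O_P(R_n)\wh e+O_P(R_n^2)$, which proves (a).

\emph{Step 3: comparison with Pinsker's filter.} From now on assume \eqref{eq:sharp} and write $\alpha=\alpha_\star$. We have $\E\wh\delta\lesssim n^{-1}(n\E\|X_0\|^p)^{2/p}\lesssim\delta_n$. So, with probability tending to one, $\ell\,\wh\delta\le\alpha$ and $\wh\lambda_1\le n$. We work on this event.

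Let $H(\lambda)=(1-(\alpha/\lambda)^\beta)_+$, with $H(0)=0$. Define
\[
\pi_0=0,\qquad\pi_j=H(\alpha_j)-H(\alpha_{j-1})\quad(0<j<J),\qquad\pi_J=1-H(\alpha_{J-1}).
\]
Define $\pi'$ in the same way from $H^2$, and put $h=h_\pi$. Both vectors are supported on $\{j:\alpha_j>\alpha\}$. On $[0,n]$, the functions $h$ and $h_{\pi'}$ interpolate linearly the values $H(\alpha_j)$ and $H(\alpha_j)^2$ placed at $\alpha_{j+1}$. Hence on that interval
\begin{equation}\label{eq:interp}
H(\lambda/(1+\eta)^2)\le h(\lambda)\le H(\lambda),\qquad h^2\le h_{\pi'}\le H^2 .
\end{equation}
Also $\Lip(h)\le1/(\eta\alpha)$.

Let $\chi$ be the continuous function equal to $1$ on $[\eta\alpha,\alpha/\eta]$, equal to $0$ outside $[\eta\alpha/2,2\alpha/\eta]$, and linear on the two remaining intervals. By \eqref{eq:split} at $\eta\alpha$ and at $\alpha/\eta$,
\begin{equation}\label{eq:outside}
\sum_{\wh\lambda_k\ge\alpha/\eta}\|z_k\|^2=o_P(r_n^2),\qquad m(1-\chi)=o_P(r_n).
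\end{equation}
Lemma~\ref{lem:cross} applies to the functions $\chi h_j$, $0\le j\le J$, together with $\chi h(1-h)$. By linearity, $|\Gamma(\chi\cdot(\wh h-h))|\le2\max_j|\Gamma(\chi h_j)|=o_P(r_n^2)$. By Lemma~\ref{lem:pen}, the last term of \eqref{eq:basic} is $\lesssim\eta B(\alpha)=o_P(r_n^2)$. Using \eqref{eq:cs} with $w=1-\chi$, we obtain
\begin{equation}\label{eq:oracle}
\wh e^{\,2}\le e_\pi^2+(\wh e+e_\pi)\,o_P(r_n)+o_P(r_n^2).
\end{equation}

\emph{Step 4: the loss of the comparison filter.} We have
\[
e_\pi^2=\|\Psi(1-h)(\wh C)\|_\HS^2+\sum_kh(\wh\lambda_k)^2\|z_k\|^2-2\Gamma(h(1-h)).
\]
By \eqref{eq:interp}, $\lambda^\beta(1-h(\lambda))\le(1+\eta)^{2\beta}\alpha^\beta$ on $[0,n]$. Proposition~\ref{prop:bias} therefore bounds the first term by $\rho^2\alpha^{2\beta}+o_P(r_n^2)$.

In the third term, the part weighted by $\chi$ is $o_P(r_n^2)$ by Lemma~\ref{lem:cross}. The part weighted by $1-\chi$ involves only $\wh\lambda_k\ge\alpha/\eta$, since $h$ vanishes on $[0,\alpha]$. It is $o_P(r_n^2)$ by Cauchy--Schwarz, \eqref{eq:outside} and the bound on the first term.

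By \eqref{eq:interp} and Proposition~\ref{prop:energy}, the second term is at most
\[
\sum_j\pi_j'Q_j\le\frac{\sigma^2}{n\alpha}\sum_kg(\wh\lambda_k/\alpha)+\eta^2B(\alpha).
\]
The max--min principle gives $|\wh\lambda_k-\lambda_k|\le\|\Delta\|_\op(\lambda_k+\alpha)$, and $\|\Delta\|_\op=o_P(1)$. Suppose $\|\Delta\|_\op\le1/4$. Since $(1+u)|g'(u)|$ is bounded, $|g(\wh\lambda_k/\alpha)-g(\lambda_k/\alpha)|\lesssim\|\Delta\|_\op$. Both values vanish unless $\lambda_k\ge\alpha/2$, which leaves $O(\alpha^{-1/a})$ indices. Moreover, by Assumption~\ref{a2} and convergence of Riemann sums,
\[
\sum_kg(\lambda_k/\alpha)\le\sum_kg(u(k\alpha^{1/a}))=(V+o(1))\alpha^{-1/a}.
\]
So the second term is at most $\bar\sigma^2V/(n\alpha^s)+o_P(r_n^2)$. By \eqref{eq:rn}, $e_\pi^2\le r_n^2+o_P(r_n^2)$. Together with \eqref{eq:oracle} and (a), this proves (b).
\end{proof}

\subsection{Lower bounds}

For lower bounds the class must be nondegenerate. We assume
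\begin{equation}\label{eq:rich}
c_1<c_2,\qquad M\ge\E\Bigl(\sum_kc_2k^{-a}\zeta_k^2\Bigr)^{p/2},
\end{equation}
where the $\zeta_k$ are i.i.d.\ standard normal. The second condition says that the moment bound does not exclude Gaussian innovations.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Assume \eqref{eq:rich}, and let $\wt\Psi$ range over all estimators based on $X_1,\dots,X_n$. For every $\epsilon\in(0,1)$ and every $K>0$,
\begin{align*}
\text{(a)}\qquad&\lim_{n\to\infty}\ \inf_{\wt\Psi}\sup_{\mathcal P}\PP\bigl(\|\wt\Psi-\Psi\|_\HS^2>(1-\epsilon)r_n^2\bigr)=1,\\
\text{(b)}\qquad&\liminf_{n\to\infty}\ \inf_{\wt\Psi}\sup_{\mathcal P}\PP\bigl(\|\wt\Psi-\Psi\|_\HS>K\delta_n^{\beta\wedge1}\bigr)>0 .
\end{align*}
\end{theorem}

\begin{proof}
Fix an orthonormal basis $(e_k)$. In both constructions $\Psi^2=0$, so $X_t=\eps_t+\Psi\eps_{t-1}$ and $C=\Sigma+\Psi\Sigma\Psi^*$. If some enumeration of the eigenvalues obeys the bounds of Assumption~\ref{a2}, then so does the decreasing one.

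(a) Let $g_1(u)=u^{-1-\beta}(1-u^{-\beta})_+$, so that $ug'(u)=2\beta g_1(u)-g(u)$. For almost every $x$,
\[
x\frac d{dx}g(u(x))=-a\,u(x)\,g'(u(x)),
\]
both sides being zero where $u(x)=u_0$. Integration by parts gives
\begin{equation}\label{eq:saddle}
\int_0^\infty g_1(u(x))\,dx=\frac{sV}{2\beta}.
\end{equation}

Choose $c'\in(c_1,c_2)$ and an integer $m$, both fixed, such that $\vartheta=\sum_{i\le m}c'i^{-a}/\bar\sigma^2\in(1-\epsilon,1)$. Put $\alpha=\alpha_\star$ and $u_k=u(k\alpha^{1/a})$. Let $\eps_t$ be Gaussian with $\Sigma e_k=\mu_ke_k$, where $\mu_k=c'k^{-a}$ for $k\le m$ and $\mu_k=\alpha u_k$ for $k>m$. Then $c_1k^{-a}\le\mu_k\le c_2k^{-a}$, and $\E\|\eps_t\|^p\le M$ by \eqref{eq:rich}. The set $\mathcal K=\{k>m:u_k>1\}$ has $O(\alpha^{-1/a})=o(\sqrt n)$ elements. Consider the prior
\[
\Psi=\sum_{i\le m}\sum_{k\in\mathcal K}\psi_{ik}\,e_i\otimes e_k,\qquad
\psi_{ik}\sim N(0,\tau_{ik}^2)\text{ independent},\qquad\tau_{ik}^2=\frac{\mu_i(u_k^\beta-1)}{n\mu_k}.
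\]

We check that the prior concentrates on $\mathcal P$. Since $Ce_k=\mu_ke_k$ for $k>m$, we have $\Psi=FC^\beta$ with $\|F\|_\HS^2=\sum\psi_{ik}^2\mu_k^{-2\beta}$. By \eqref{eq:saddle} and \eqref{eq:rn},
\[
\E\|F\|_\HS^2=\frac{\vartheta\bar\sigma^2}{n\alpha^{1+2\beta}}\sum_{k\in\mathcal K}g_1(u_k)\longrightarrow\vartheta\rho^2 .
\]
The largest weight in this sum of independent chi-squared variables is $O(\alpha^{1/a})$. Thus $\|F\|_\HS^2\to\vartheta\rho^2<\rho^2$ in probability. Also $\E\|\Psi\|_\HS^2\lesssim n^{-1}\alpha^{-\beta-s}\to0$. Hence $\|\Psi\|_\op\to0$ in probability, and the eigenvalues of $C$ on $\operatorname{span}(e_1,\dots,e_m)$ converge in probability to $c'i^{-a}$. So the prior probability of $\mathcal P$ tends to one.

Reveal to the statistician all $\ip{\eps_t}{e_k}$ with $k>m$ and $0\le t\le n$. Their law does not depend on $\Psi$. The remaining data form $m$ independent Gaussian regressions,
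\[
\ip{X_t}{e_i}=\sum_{k\in\mathcal K}\psi_{ik}\ip{\eps_{t-1}}{e_k}+\ip{\eps_t}{e_i},\qquad1\le t\le n .
\]
Let $\mathbf G$ be their common Gram matrix and $\mathbf D=\operatorname{diag}(n\mu_k)_{k\in\mathcal K}$. Under the posterior, the rows of $(\psi_{ik})$ are independent and Gaussian, with precision matrices $\operatorname{diag}(\tau_{ik}^{-2})+\mathbf G/\mu_i$. Since
\[
\E\|\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}-I\|_\HS^2=|\mathcal K|(|\mathcal K|+1)/n\to0,
\]
there is a sequence $\gamma_n\to0$ such that $\mathbf G\preceq(1+\gamma_n)\mathbf D$ with probability tending to one. On that event the posterior covariance dominates $(1+\gamma_n)^{-1}\operatorname{diag}(v_{ik})$, where
\[
v_{ik}=\Bigl(\frac1{\tau_{ik}^2}+\frac{n\mu_k}{\mu_i}\Bigr)^{-1}=\frac{\mu_i}{n\alpha}(g+g_1)(u_k).
\]
By \eqref{eq:saddle} and \eqref{eq:rn},
\[
\sum_{i,k} v_{ik}\sim\frac{\vartheta\bar\sigma^2V}{n\alpha^s}\Bigl(1+\frac s{2\beta}\Bigr)=\vartheta r_n^2,\qquad\max_{i,k} v_{ik}=o(r_n^2).
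\]
By (I5) and Chebyshev's inequality, the posterior probability of a ball of squared radius $(1-\epsilon)r_n^2$ tends to zero, uniformly in its center. The Bayes probability of the event in (a) therefore tends to one, uniformly in $\wt\Psi$. Subtracting the prior mass outside $\mathcal P$ proves (a).

(b) Fix $c'\in(c_1,c_2)$, a small $c_0>0$ and a large $x>0$, and put $q=x/n$. Let $k$ be the least integer with $\nu:=c'k^{-a}\le c_0q^{1-2/p}$. Then $\nu\sim c_0x^{1-2/p}\delta_n$. Let $\tau_t$ be i.i.d.\ symmetric variables in $\{-1,0,1\}$ with $\PP(\tau_t\ne0)=q$, independent of the i.i.d.\ standard normal $\zeta_{ti}$. Define
\[
\eps_t^\pm=\sum_{i\ne k}(c'i^{-a})^{1/2}\zeta_{ti}e_i+(\nu/q)^{1/2}\tau_t(e_2\pm e_k),\qquad
\Psi_\pm=b\,e_1\otimes\Sigma_\pm^\beta(e_2\pm e_k),
\]
where $\Sigma_\pm$ is the covariance of $\eps_t^\pm$ and $b>0$ is small.

The $L^p$ norm of $\eps^\pm_t$ is at most $(c'/c_2)^{1/2}M^{1/p}+(2c_0)^{1/2}$, which is at most $M^{1/p}$ for small $c_0$. On $\operatorname{span}(e_2,e_k)$, the operator $\Sigma_\pm$ has matrix
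\[
\begin{pmatrix}c'2^{-a}+\nu&\pm\nu\\ \pm\nu&\nu\end{pmatrix},
\]
with eigenvalues $\nu_1\to c'2^{-a}$ and $\nu_2\sim\nu$. The covariance $C_\pm$ differs from $\Sigma_\pm$ by $O(b^2)\,e_1\otimes e_1$. In particular $\Psi_\pm=\{b\,e_1\otimes(e_2\pm e_k)\}C_\pm^\beta$. So both processes lie in $\mathcal P$ for large $n$, with $b$ and $c_0$ independent of $x$.

The reflection $e_k\mapsto-e_k$ exchanges the two models. Hence $\Psi_+-\Psi_-=2b\gamma\,e_1\otimes e_k$, where
\[
\gamma=\ip{\Sigma_+^\beta(e_2+e_k)}{e_k}\ge\nu\,\frac{\nu_1^\beta-\nu_2^\beta}{\nu_1-\nu_2}+\nu_2^\beta\gtrsim\nu^{\beta\wedge1}.
\]
The event $\tau_0=\dots=\tau_n=0$ has probability tending to $e^{-x}$. On it, $\eps_t^+=\eps_t^-\perp e_k$ for $0\le t\le n$, so the two samples are identical. Under one of the two models, any estimator therefore errs by at least $b\gamma$ with probability at least $e^{-x}/2-o(1)$. Taking $x$ large makes $b\gamma>K\delta_n^{\beta\wedge1}$ for all large $n$.
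\end{proof}

\begin{remark}[Optimality]
Theorems~\ref{thm:main} and~\ref{thm:lower} show that $R_n$ is the minimax rate and that $r_n$ is the exact threshold under \eqref{eq:sharp}. If \eqref{eq:sharp} fails, then $R_n\asymp\delta_n^{\beta\wedge1}$. By Theorem~\ref{thm:lower}(b), no estimator then stays within any fixed multiple of $R_n$ with probability tending to one uniformly. Condition \eqref{eq:sharp} is thus necessary and sufficient for an exact constant in this sense.
\end{remark}

\begin{remark}[The least favourable spectrum]
With $\varphi(x)=x^a(1-x^{a\beta})^2$ and $x_0=(1+2\beta)^{-1/(a\beta)}$, a change of variables gives
\[
V=c_1^{1/a}\int_0^{x_0}\varphi+(c_2^{1/a}-c_1^{1/a})\,x_0\varphi(x_0)+c_2^{1/a}\int_{x_0}^1\varphi .
\]
The middle term comes from the single eigenvalue $u_0\alpha_\star$, whose multiplicity is of order $\alpha_\star^{-1/a}$. For $c_1<c_2$, $V$ strictly exceeds the value $c^{1/a}\int_0^1\varphi$ associated with any power law $ck^{-a}$, $c_1\le c\le c_2$. An analysis that assumed eigenvalue gaps would not cover this spectrum.
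\end{remark}

\begin{remark}[Saturation]
For $p\ge4$ the exponent of $R_n$ tends to $1/2$ as $\beta\to\infty$, so the ceiling $n^{-1/4}$ in \eqref{eq:zhao} is not intrinsic. For $2<p<4$ there is an intrinsic ceiling: no estimator beats $n^{-(1-2/p)}$ uniformly, however large $\beta$ is.
\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

Under the assumptions of Zhao (2026), and with any moment order above two, we have found the minimax Hilbert--Schmidt rate for the FAR(1) operator and its exact constant whenever one exists. One estimator attains both, and it is computed from an eigendecomposition and a quadratic program in $O(\log^2n)$ variables.

\subsection{Limitations}

Like \eqref{eq:zhao}, the upper bounds hold in probability, and we do not claim bounds on the expected loss. The lower bounds are worst-case statements whose hardest processes change with $n$. The sequences $\eta$ and $\ell$ vary slowly and were chosen for the proofs. We have not studied the estimator numerically, and the penalty may be conservative at moderate sample sizes.

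\subsection{Directions for future research}

When \eqref{eq:sharp} fails, the natural replacement for a constant is the limiting minimax probability that the error exceeds $x\delta_n^{\beta\wedge1}$, as a function of $x$. We have not determined it. Conditionally heteroskedastic innovations are a second open case, since Proposition~\ref{prop:energy} uses the independence of $\eps_{t+1}$ from the past.

\end{document}
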